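# A Note on Generalized Functional Linear Models with Dependent Measurement Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generalized functional linear models in which each of $n$ predictor curves is recorded at $m$ fixed points. The measurement errors have an unknown distribution and may be dependent along the curve. We determine the minimax prediction rate, with no logarithmic gap, for every profile of decay of that dependence, without conditions on the eigenvalues or eigenfunctions of the predictor. For independent errors and Sobolev smoothness $q$, the rate is $n^{-(4q+1)/(4q+2)}+(nm)^{-1/2}+m^{-2q}$, which improves the bound $n^{-2q/(2q+1)}+m^{-2q/(2q+1)}$ of Long (2012). Dependence produces a further term that no number of subjects can remove. The rate is attained by a jackknifed likelihood built from randomized replicates of each curve, and a data-driven version adapts to the unknown dependence.

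**Keywords:** Generalized functional linear model; Dependent measurement errors; Jackknife; Minimax rate

## 1. Introduction

Biomarker profiles are often recorded at a fixed set of locations, as in the colon crypt study analyzed by Long (2012). Neighboring readings come from the same specimen, so their errors need not be independent. The generalized functional linear model (GFLM) links an outcome $y$ to the underlying profile $x(\cdot)$ through

$$f(y\mid x)=\exp[\{y\eta_0-b(\eta_0)\}/\phi+c(y,\phi)],\qquad \eta_0=\alpha_0+\int_0^1x(t)\beta_0(t)\,dt. \tag{1}$$

The pairs $(x_i,y_i)$, $i=1,\dots,n$, are identically distributed and the subjects are independent. The data are $y_i$ and

$$z_{ij}=x_i(t_{ij})+\epsilon_{ij},\qquad j=1,\dots,m. \tag{2}$$

When $x$ and $\beta_0$ have $q$ derivatives, Theorem 1 of Long (2012) gives the prediction rate $n^{-2q/(2q+1)}+m^{-2q/(2q+1)}$ for an estimator that smooths each curve and then maximizes a penalized likelihood.

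Sharper results are available in two related settings. For the GFLM with fully observed curves, see Dou et al. (2012), Du and Wang (2014) and Shang and Cheng (2015). For the functional linear model (FLM), Crambes et al. (2009) found the optimal rate in $n$ under smoothness conditions alone. Their correction for i.i.d. errors costs a term $(nm\lambda)^{-1}$ at penalty level $\lambda$, which anticipates our term $(nm)^{-1/2}$. Yan and Yao (2026) and Cai and Li (2026) obtained minimax rates in $(n,m)$ for the FLM under spectral conditions, and Sphabmixay (2026) analyzed a two-step estimator on a regular grid. These FLM results use a linear link and independent errors. Dependent errors have been treated under structural assumptions: an analytic finite-rank predictor with banded error covariance (Chakraborty and Panaretos, 2017), Gaussian errors with replicated curves (Jadhav and Ma, 2018), or a parametric error covariance (Cai et al., 2026).

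Here we find the minimax rate for the GFLM when only a bound on the dependence of the errors is given. To our knowledge, the rate under dependence is new even for the FLM. Section 2 defines the estimator and Section 3 states the results. Section 4 works out examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Estimation

Let $q,s\ge1$ be integers, the smoothness of $\beta_0$ and of $x$ respectively. Write $\|\cdot\|_2$ for the $L_2[0,1]$ norm, and $\|f\|_{(k)}^2=\|f\|_2^2+\|f^{(k)}\|_2^2$ on the Sobolev space $W_2^k$. The parameter $\theta=(\alpha,\beta)$ lies in $\mathcal H=\mathbb R\times W_2^q$, with norm $\|\theta\|^2=\alpha^2+\|\beta\|_{(q)}^2$ and inner product $\langle\cdot,\cdot\rangle$. Put

$$\Theta=\{\theta:\|\theta\|\le R\},\qquad \eta_\theta(x)=\alpha+\int x\beta,\qquad \ell(y,u)=b(u)-yu.$$

The design is deterministic, with $t_{ij}\in((j-1)/m,j/m]$. Any design that leaves no gap of length $1/m$ can be thinned to this form.

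Set $L=4s+1$, and let $K$ be the smallest power of two exceeding $2L$. We assume $m\ge4Ks$; for smaller $m$, all estimators are set to zero. Intervals in the partitions below are open on the left and closed on the right.

**Step 1: interpolation.** Let $M$ be the largest power of two not exceeding $m/(2s)$, and cut $(0,1]$ into $M$ equal pieces. Each piece contains $s$ design points at mutual distance at least $1/m$. On that piece, let $\Pi z$ be the polynomial of degree less than $s$ that interpolates the data at those points.

**Step 2: replicates.** Call $h=2^{-v}$ *admissible* if $2K/M\le h\le1$. Cut $(0,1]$ into blocks $I_k$ of length $h$, and cut each half of each block into $K$ equal cells. Every cell is a union of pieces. For $l=1,\dots,L$, the $(2l)$th cell of a half is its $l$th *anchor*.

Independently for each subject, choose one half $H_k$ of each block at random, and draw labels $U_1,\dots,U_{1+1/h}$ uniformly from $\{0,\dots,L\}$. All these choices are independent of each other and of the data. Put $\chi_{kl}=1(U_k=l,\ U_{k+1}=0)$.

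Given a function $f$, fit a polynomial of degree less than $s$ by least squares on the $l$th anchor of each half of $I_k$. Let $P_{kl}f$ be the fit from the half *other than* $H_k$, and let $\bar P_{kl}f$ be the average of the two fits. Define

$$\mathcal R_lf=P_{kl}f+2(L+1)^2\chi_{kl}\,1_{H_k}\,(f-\bar P_{kl}f)\quad\text{on }I_k. \tag{3}$$

The replicates of the $i$th curve are $x^*_{il}=\mathcal R_l\Pi z_i$. The operator $\mathcal R_l$ reproduces polynomials of degree less than $s$, and its mean over the randomization is the identity. Different replicates use well-separated measurements.

**Step 3: jackknifed likelihood.** For nonempty $S\subset\{1,\dots,L\}$, let $\bar x^*_{iS}$ be the average of $x^*_{il}$ over $l\in S$, and let $c_S=(-1)^{L-|S|}|S|^L/L!$. Define

$$F_h(\theta)=\frac1n\sum_{i=1}^n\sum_Sc_S\,\ell\{y_i,\eta_\theta(\bar x^*_{iS})\},\qquad \hat\theta_h\in\arg\min_\Theta F_h. \tag{4}$$

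A minimizer exists because $F_h$ is weakly continuous and $\Theta$ is weakly compact.

The weights $c_S$ are those of the higher-order jackknife (Schucany et al., 1971). Dhaene and Jochmans (2015) jackknife a likelihood in a similar way for panel data. Formula (3) borrows from stochastic quadrature the idea that randomization gains half an order of accuracy (Bakhvalov, 1959; Haber, 1969). Avoiding nearby measurements parallels the band deletion of Descary and Panaretos (2019).

## 3. Operating Characteristics

As in Long (2012), the error is measured by

$$V(\theta)=E\{b''(\eta_0)\,\eta_\theta(x)^2\}.$$

Fix $B\ge1$ and a sequence $1=\rho_0\ge\rho_1\ge\dots\ge0$, which may depend on $m$.

**Condition 1.** We have $\theta_0\in\Theta$, $E(y\mid x)=b'(\eta_0)$ and $\operatorname{var}(y\mid x)\le B$. On $\mathbb R$, $b''>0$ and the derivatives $b^{(2)},\dots,b^{(4s+2)}$ are bounded.

This covers normal and logistic regression. It also covers any exponential family when $\eta_0$ lies in a known compact interval interior to the natural parameter space, since $b$ can be redefined outside that interval.

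**Condition 2.** We have $E\|x\|_{(s)}^2\le B$ and

$$E\,\eta_\theta(x)^2\le B\,E\{\eta_\theta(x)^2\,1(\|x\|_2\le B)\}\quad\text{for all }\theta\in\mathcal H. \tag{5}$$

For large enough $B$, (5) holds for bounded predictors. By the Cauchy–Schwarz inequality it also holds under the usual assumption $E\eta_\theta^4\le C(E\eta_\theta^2)^2$, and hence for Gaussian predictors.

**Condition 3.** Conditionally on $(x,y)$, the errors of a subject are centered and satisfy $E\epsilon_j^{4s+2}\le B$ and

$$|\operatorname{cov}(\epsilon_{j_1}\cdots\epsilon_{j_v},\ \epsilon_{j_{v+1}}\cdots\epsilon_{j_k})|\le B\rho_{j_{v+1}-j_v}$$

whenever $j_1\le\dots\le j_v<j_{v+1}\le\dots\le j_k$ and $k\le4s+2$.

This is the covariance form of weak dependence of Doukhan and Louhichi (1999). For suitable $B$, it includes independent errors with $4s+2$ bounded moments, Gaussian errors with lag-$d$ covariances $O(\rho_d)$, and bounded errors with strong mixing coefficients $O(\rho_d)$. Stationarity is not required.

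Let $\mathcal P$ be the class of laws satisfying Conditions 1–3. Put $\rho(u)=\rho_{\lfloor mu\rfloor}$ and

$$\gamma=\frac{2q+2s+1}{2q+2s+2},\qquad \tau=\int_0^1\rho(u)\,du,\qquad \psi=\int_0^1\min\{\rho(u),u^{2s}\}\,du.$$

The rate is

$$r=n^{-\gamma}+m^{-2s}+(\tau/n)^{1/2}+\psi. \tag{6}$$

Let $u_*=\sup\{u<1:\rho(u)\ge u^{2s}\}$, and let $h_*$ be the smallest admissible $h\ge4Ku_*$. Set $\hat\theta=\hat\theta_{h_*}$, or $\hat\theta=0$ if there is no such $h$. Positive constants $c,C$ never depend on $n$, $m$, $\rho$, $h$, the design or the law in $\mathcal P$.

**Theorem 1.**

(a) *For all $t>0$,*
$$\sup_{P\in\mathcal P}P\{V(\hat\theta-\theta_0)>tr\}\le C/t.$$

(b) *Let $t_{ij}=j/m$. Fix a family (1) whose cumulant function equals $b$ near some $\alpha_0\in(-R,R)$ with $\phi b''(\alpha_0)<B$. Every estimator $\check\theta$, randomized or not, satisfies*
$$\sup_{P\in\mathcal P}P\{V(\check\theta-\theta_0)\ge cr\}\ge c.$$
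*This remains true when the supremum is restricted to laws under which $y$ follows that family, the errors are independent of $(x,y)$, both $x$ and $\beta_0$ are periodic, and $\|x\|_{(s)}\le1$.*

For independent errors and $s=q$, (6) has the order

$$n^{-\frac{4q+1}{4q+2}}+(nm)^{-1/2}+m^{-2q}.$$

Since $(nm)^{-1/2}\le n^{-1}+m^{-1}$, this is of smaller order than Long's bound however $n$ and $m$ tend to infinity.

The choice $h_*$ uses $\rho$. To avoid this, we use an intersection rule in the manner of Lepski (1990) and Goldenshluger and Nemirovski (1997). For admissible $h$, let

$$\mathcal C_h=\{\theta\in\Theta:F_h(\theta)\le\min_\Theta F_h+\kappa h^{2s+1}\}.$$

Take the smallest admissible $h$ for which $\bigcap_{h'\ge h}\mathcal C_{h'}$ is nonempty, and let $\tilde\theta$ be a point of that intersection.

Both estimators also improve automatically when the predictor is favorable. Define operators $T,G$ on $\mathcal H$ by $\langle\theta,T\theta\rangle=E\eta_\theta(x)^2$ and $\langle\theta,G\theta\rangle=\|\beta\|_2^2$. Let $\lambda_n$ be the unique positive solution of

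$$n\lambda=1+\mathcal N(\lambda),\qquad \mathcal N(\lambda)=\operatorname{tr}\{(T+\lambda)^{-1}(T+\tau G)\}.$$

Without the term $\tau G$, this is the effective dimension of Caponnetto and De Vito (2007). Put $r_P=\lambda_n+m^{-2s}+\psi$.

**Theorem 2.** *Let $P\in\mathcal P$ and $t>0$.*

(a) *We have $r_P\le Cr$ and $P\{V(\hat\theta-\theta_0)>tr_P\}\le C/t$.*

(b) *Suppose also that $E\|x\|_{(s)}^4\le B$. If $\kappa$ is fixed above a threshold depending only on $b,q,s,B,R$, then $P\{V(\tilde\theta-\theta_0)>tr_P\}\le C/t$.*

*Both parts remain true if $\mathcal H$ is replaced throughout by a closed subspace containing $\theta_0$.*

The laws used in Theorem 1(b) satisfy the fourth moment bound. Adaptation to $\rho$ therefore costs nothing in rate.

**Corollary 1.** *Let $P\in\mathcal P$ and use the periodic Sobolev space for $\beta$. Suppose $x$ is centered, with trigonometric eigenfunctions ordered by frequency and eigenvalues of order $k^{-2a}$, where $a>s+1/2$. Then*

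$$V(\hat\theta-\theta_0)=O_p\Big\{n^{-\frac{2a+2q}{2a+2q+1}}+(\tau/n)^{\frac{2a+2q}{4a+2q+1}}+m^{-2s}+\psi\Big\}.$$

When $\tau\asymp1/m$, the first two terms are the rate that Yan and Yao (2026) obtained for the FLM with independent errors and random design points.

If the errors have only two moments, an uncorrected estimator still improves both of Long's exponents for uncorrelated errors, where $\tau=1/m$.

**Proposition 1.** *Assume Conditions 1 and 2, $E(\epsilon_j\mid x,y)=0$ and $|E(\epsilon_j\epsilon_{j'}\mid x,y)|\le B\rho_{|j-j'|}$. If $\bar\theta$ minimizes $\sum_i\ell\{y_i,\eta_\theta(\Pi z_i)\}$ over $\Theta$, then $P\{V(\bar\theta-\theta_0)>t(n^{-\gamma}+\tau)\}\le C/t$.*

Long (2012) assumes $E\|x\|_2^4<\infty$ in place of (5). The next result shows that this is insufficient even for the rate stated there, so some further tail restriction is needed.

**Proposition 2.** *There is a periodic predictor with $E\|x\|_2^4+E\|x\|_{(q)}^2<\infty$ for which the following holds in the normal model with fully observed curves. For every sequence of estimators $\check\theta$, there is a periodic $\beta_0\in W_2^q$ such that $V(\check\theta-\theta_0)$ is not $O_p(n^{-a})$ for any $a>1/2$.*

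## 4. Examples

Evaluating $\tau$ and $\psi$ gives the following minimax rates.

| Dependence | Minimax rate |
|---|---|
| Independent, geometric, or $\rho_d=(1+d)^{-\nu}$ with $\nu\ge4s^2$ | $n^{-\gamma}+(nm)^{-1/2}+m^{-2s}$ |
| $\rho_d=(1+d)^{-\nu}$, $1<\nu<4s^2$ | $n^{-\gamma}+(nm)^{-1/2}+m^{-\nu(2s+1)/(2s+\nu)}$ |
| $\rho_d=(1+d)^{-1}$ | $n^{-\gamma}+m^{-1}\log m$ |
| $\rho_d=(1+d)^{-\nu}$, $0<\nu<1$ | $n^{-\gamma}+m^{-\nu}$ |
| $\rho_d=1(d<D)$, $1\le D\le m$ | $n^{-\gamma}+\{D/(nm)\}^{1/2}+m^{-2s}+(D/m)^{2s+1}$ |

In the first row, the full-observation rate $n^{-\gamma}$ is attainable exactly when $m\gtrsim n^{(q+s)/(q+s+1)}$. Polynomial dependence leaves the rate unchanged for all $(n,m)$ exactly when $\nu\ge4s^2$, so summability of $\rho$ is not enough.

The last row shows that uniform consistency is impossible when the dependence range $D/m$ stays fixed. Finite smoothness therefore cannot replace the structural assumptions of Chakraborty and Panaretos (2017) in that regime.

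## 5. Conclusions

Dependence among measurement errors enters the minimax rate through two quantities. The integrated dependence $\tau$ controls the added variance. The truncated integral $\psi$ measures how much of the error can be mistaken for a smooth predictor.

The results have limitations. The criterion (4) need not be convex, and we have not studied its computation or finite-sample behavior. The constants $q,s,R$, and $B$ for the choice of $\kappa$, are treated as known. We do not claim that $4s+2$ error moments are necessary.

## Appendix

### Proofs of Theorem 1(a) and Theorem 2

We omit the subject index, and $P_n$ denotes the average over subjects. Since $\|\beta\|_\infty\le C\|\theta\|$, the relation $\langle\iota f,\theta\rangle=\int f\beta$ defines a bounded map $\iota:L_1\to\mathcal H$. The same bound on point evaluations gives $\operatorname{tr}G\le C$. Let $X\in\mathcal H$ represent $\theta\mapsto\eta_\theta(x)$, and put

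$$A_l=\iota(\mathcal R_l\Pi x-x),\quad N_l=\iota\mathcal R_l\Pi\epsilon,\quad A=\max_l\|A_l\|,\quad N=\max_l\|N_l\|.$$

For a given $\theta$, write $\eta=\langle X,\theta\rangle$, $a_l=\langle A_l,\theta\rangle$ and $e_l=\langle N_l,\theta\rangle$, so that $\eta_\theta(x_l^*)=\eta+a_l+e_l$. Further, let

$$\Delta=\theta-\theta_0,\qquad \xi=y-b'(\eta_0),\qquad D_n(\theta)=P_n\{b(\eta)-b(\eta_0)-b'(\eta_0)(\eta-\eta_0)\},$$

$$\|v\|_\lambda=\|(T+\lambda)^{1/2}v\|,\qquad \|v\|_*=\|(T+\lambda)^{-1/2}v\|,$$

$$\Lambda(h)=\int_{h/(4K)}^1\rho(u)\,du,\qquad \delta_h=h^{2s+1}+m^{-2s}+\Lambda(h)\le3.$$

The symbol $E'$ denotes expectation given $(x,y)$ and the randomization. We use four lemmas, proved at the end of the Appendix.

**Lemma 1.** *For $p=2,4$:*

(a) $E(A^p\mid x)\le C\delta_h^{p/2}\|x\|_{(s)}^p$.

(b) *$E'e_l^p\le C\tau\|\beta\|_2^p$ for all $\theta\in\mathcal H$, and $E'N^p\le C\tau$.*

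(c) *For $\theta\in\Theta$ and distinct $l_1,\dots,l_k$ with $k\ge1$, both $|E'e_{l_1}\cdots e_{l_k}|$ and $E'e_l^{L+1}$ are at most $C\delta_h$.*

**Lemma 2.** *There is $c_1>0$ such that, for $\lambda\ge\lambda_n$, with probability at least $1-C\lambda_n/\lambda$,*
$$\tfrac12D_n(\theta)-P_n\xi\langle X,\Delta\rangle\ge2c_1\|\Delta\|_\lambda^2-C\lambda\quad\text{for all }\theta\in\Theta.$$

**Lemma 3.** *Let $(g_i,v_{i1},\dots,v_{ik})$ be independent over $i$, with $g_i(\theta_0)=0$ and $|g_i(\theta)-g_i(\theta')|\le\sum_j|\langle v_{ij},\theta-\theta'\rangle|$ on $\Theta$. Let $Z(t)$ be the supremum of $|P_ng-EP_ng|$ over $\{\theta\in\Theta:\|\Delta\|_\lambda\le t\}$. Then*
$$EZ(t)^2\le C_k\,t^2n^{-2}\sum_{i,j}E\|v_{ij}\|_*^2.$$

**Lemma 4.** *There are $c_0,C_0>0$ such that, for admissible $h$ and $\lambda\ge\max(\lambda_n,\delta_h)$,*

$$F_h(\theta)-F_h(\theta_0)\ge c_0V(\theta-\theta_0)-C_0\lambda\quad\text{for all }\theta\in\Theta, \tag{7}$$

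*except with probability $C(\lambda_n+\delta_h)/\lambda$. If $E\|x\|_{(s)}^4\le B$, the exceptional probability is at most $C(\lambda_n/\lambda+1/n)$.*

*The bound $r_P\le Cr$.* Let $Q_J$ be the $L_2$ projection onto piecewise polynomials of degree less than $\max(q,s)$ on $J$ equal intervals. Then

$$\Big|\int(x-Q_Jx)\beta\Big|=\Big|\int(x-Q_Jx)(\beta-Q_J\beta)\Big|\le CJ^{-q-s}\|x\|_{(s)}\|\theta\|.$$

Thus $X$ lies within $CJ^{-q-s}\|x\|_{(s)}$ of a fixed subspace of dimension at most $CJ$. Bound $T(T+\lambda)^{-1}$ by the identity on this subspace and by $T/\lambda$ on its orthogonal complement. This gives

$$\operatorname{tr}T(T+\lambda)^{-1}\le C(J+J^{-2q-2s}/\lambda).$$

Optimizing in $J$ yields $1+\mathcal N(\lambda)\le C\{1+\lambda^{-1/(2q+2s+1)}+\tau/\lambda\}$. Hence $\lambda_n\le C\{n^{-\gamma}+(\tau/n)^{1/2}\}$, as required.

*The estimator $\hat\theta$.* We have $u_*\ge1/m$ and

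$$\psi=\frac{u_*^{2s+1}}{2s+1}+\int_{u_*}^1\rho(u)\,du.$$

Also $V(\theta-\theta_0)\le C$ on $\Theta$. If $h_*$ does not exist, then $r_P\ge c$ and both parts of Theorem 2 are trivial. Otherwise $h_*\le Cu_*$, and so

$$h_*^{2s+1}\le C\psi,\qquad \Lambda(h)\le\psi\quad\text{for }h\ge h_*. \tag{8}$$

For $t\ge1$, apply (7) at $\theta=\hat\theta$ with $\lambda=t(\lambda_n+\delta_{h_*})\le Ctr_P$. The left side of (7) is nonpositive, so $V(\hat\theta-\theta_0)\le Ctr_P$ except with probability $C/t$. Rescaling $t$ proves Theorem 2(a) and Theorem 1(a).

*The estimator $\tilde\theta$.* Let $\kappa\ge2C_0$ and $t\ge1$. Let $\bar h$ be the smallest admissible $h\ge h_*$ with $h^{2s+1}\ge tr_P$. If there is none, then $tr_P>1$ and $V(\tilde\theta-\theta_0)\le Ctr_P$ surely. Otherwise (8) gives $\bar h^{2s+1}\le Ctr_P$.

For every admissible $h\ge\bar h$, Lemma 4 applies with $\lambda=2h^{2s+1}$. Since $\lambda_n\ge1/n$, the exceptional probabilities sum to at most

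$$C\lambda_n\sum_{h\ge\bar h}h^{-2s-1}\le C/t.$$

Outside these events, (7) gives $\theta_0\in\mathcal C_h$ for all $h\ge\bar h$. Therefore $\tilde\theta\in\mathcal C_{\bar h}$, and (7) gives

$$c_0V(\tilde\theta-\theta_0)\le(\kappa+2C_0)\bar h^{2s+1}\le Ctr_P.$$

For a closed subspace of $\mathcal H$, take the representers in that subspace; no step changes. ∎

### Proof of Theorem 1(b)

It suffices to prove a lower bound for each of the four terms of (6). Below, $\omega>0$ is a sufficiently small constant, $\sigma$ is a random sign, and $\varphi_k(t)=\sqrt2\cos2\pi kt$.

In each construction the intercept is $\alpha_0$, $Ex=0$ and $\|x\|_{(s)}\le1$, and $\eta_0$ stays near $\alpha_0$. Hence Conditions 1 and 2 hold, and for every $\theta\in\mathbb R\times L_2$,

$$V(\theta-\theta_0)\ge cE\Big\{\int x(\beta-\beta_0)\Big\}^2. \tag{9}$$

Near $\alpha_0$, the Kullback–Leibler divergence between the response laws at $\eta$ and $\eta'$ is at most $C(\eta-\eta')^2$.

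**The term $n^{-\gamma}$.** Let $J=\lceil n^{1/(2q+2s+2)}\rceil$ and $\epsilon=0$. Take $x=\omega\sigma J^{-s}\varphi_k$ with $k$ uniform on $\{1,\dots,J\}$, and $\beta_0=\omega J^{-q-1/2}\sum_{k\le J}\pm\varphi_k$.

Even if $x$ is observed, changing one sign in $\beta_0$ gives a total divergence of at most $C\omega^4nJ^{-2q-2s-2}\le C\omega^4$. Under uniformly distributed signs, any estimator therefore gets at least $J/4$ of them wrong on average (Assouad's argument). So it gets at least $J/8$ wrong with probability at least $1/8$. On that event, (9) gives $V\ge cJ^{-2q-2s-1}\ge cn^{-\gamma}$.

**The term $m^{-2s}$.** Take $x(t)=\omega\sigma m^{-s}\sin^2(\pi mt)$, $\epsilon=0$ and $\beta_0=\pm\omega$. Then $z=0$, and the law of $y$ is the same for both slopes. By (9), the two losses of any estimate sum to at least $cm^{-2s}$.

**A multiscale construction.** The other two terms use a sequence $0=\Gamma_0\le\Gamma_1\le\dots\le\Gamma_{v_0}$ with $\Gamma_v\le\rho(2^{-v})$. For $1\le v\le v_0$ and $1\le k\le2^v$, put

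$$p_v=\Gamma_v-\Gamma_{v-1},\qquad w=\sum_vp_v2^{-v},\qquad u_{vk}=2^{-v}(p_v/w)^{1/2}.$$

Then $\sum_{v,k}u_{vk}^2=1$, and interchanging sums gives $w\ge\frac12\sum_v\Gamma_v2^{-v}$. Two design points at lag $d$ share a dyadic interval of level $v$ only if $d/m<2^{-v}$. Consequently,

$$\sum_{v:\ \text{the two points share an interval of level }v}p_v\le\rho_d. \tag{10}$$

**The term $(\tau/n)^{1/2}$.** Take $2^{-v_0}<1/m$ and $\Gamma_v=\rho(2^{-v})$, so that $w\ge\tau/4$. Let $\zeta_{vk}$ be independent standard normal variables, and set

$$\epsilon_j=\omega\sum_v\sqrt{p_v}\,\zeta_{v,\lceil2^vj/m\rceil}.$$

By (10), the lag-$d$ covariances are at most $\omega^2\rho_d$. In Isserlis' formula for the covariance of two products, every pairing contains a pair joining the two products. Hence Condition 3 holds.

Let $x$ be the constant function $\omega\sigma(\tau/n)^{1/4}$, and let $\beta_0=\pm\omega$. The vector $z$ is a fixed linear function of $\zeta+\sigma\mu u$, where $\mu=(\tau/n)^{1/4}w^{-1/2}$. Reveal this larger vector to the statistician.

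Let $g_\pm$ be its densities given $\sigma=\pm1$, and let $f_\pm$ be the response densities at $\alpha_0\pm\omega^2(\tau/n)^{1/4}$. The two joint densities are $(f_+g_++f_-g_-)/2$ and $(f_-g_++f_+g_-)/2$. Their difference is $(f_+-f_-)(g_+-g_-)/2$ and their sum is $(f_++f_-)(g_++g_-)/2$. Their squared Hellinger distance is therefore at most

$$\frac12\int\frac{(f_+-f_-)^2}{f_++f_-}\int\frac{(g_+-g_-)^2}{g_++g_-}\le C\omega^4(\tau/n)^{1/2}\mu^2\le C\omega^4/n.$$

Here each integral was bounded by twice the corresponding Kullback–Leibler divergence. For small $\omega$, the two sample laws are within total variation $1/2$. By (9), the two losses sum to at least $c(\tau/n)^{1/2}$, which gives the bound.

**The term $\psi$.** Let $v_0$ be the smallest $v\ge1$ with $\rho(2^{-v})\ge2^{-2sv}$, and take $\Gamma_v=\min\{\rho(2^{-v}),2^{-2sv_0}\}$. Then $\Gamma_{v_0}=2^{-2sv_0}$. Minimality of $v_0$ and monotonicity of $\rho$ give $\Gamma_v\ge4^{-s}\rho(2^{-v})$ for $v<v_0$. Thus

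$$\psi\le2^{(1-v_0)(2s+1)}+\sum_{v<v_0}2^{-v}\rho(2^{-v})\le Cw.$$

Let $\Phi\in C^\infty(\mathbb R)$ be positive on $(0,1)$ and zero elsewhere, and put $\Phi_{vk}(t)=\Phi(2^vt-k+1)$. With independent random signs $\sigma_{vk}$, write

$$\sum_{v,k}\sqrt{p_v}\,\sigma_{vk}\Phi_{vk}=Y_1+Y_2,\qquad f=\sum_{v,k}\sqrt{p_v}\,u_{vk}\Phi_{vk},$$

where $Y_1$ and $Y_2$ collect the terms supported on the left and right halves of $[0,1]$. Since $p_v\le2^{-2sv_0}$, the functions $Y_1,Y_2,f$ and their $s$th derivatives are bounded by $C$.

For $l=1,2$, let hypothesis $l$ be

$$x=\omega(\sigma f+Y_l),\qquad \epsilon_j=\omega Y_{3-l}(j/m),\qquad \beta_0=\omega\Phi_{1,3-l}.$$

The errors are independent of $(x,y)$. To check Condition 3, consider the two products appearing there. A sign $\sigma_{vk}$ affects both only if its dyadic interval contains the two design points on either side of the split. Given these shared signs, the products are independent, so their covariance equals that of their conditional means. Flipping one shared sign changes either conditional mean by at most $C\omega\sqrt{p_v}$. The Efron–Stein inequality and (10) then bound the covariance by $C\omega^2\rho_d$, where $d$ is the lag at the split.

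The function $f$ has period $1/2$, so $\mu=\int f\beta_0$ is the same under both hypotheses. The integrals $\int\Phi_{1,1}\sum_k\Phi_{vk}$ are positive and tend to a positive limit as $v\to\infty$. Therefore

$$\mu\ge cw^{-1/2}\sum_vp_v2^{-v}=c\sqrt w.$$

Under both hypotheses, $\eta_0=\alpha_0+\omega\sigma\mu$ and $z_j=\omega(\sigma f+Y_1+Y_2)(j/m)$. The data thus have exactly the same law.

For any $\beta$, the Cauchy–Schwarz inequality gives $(\int f\beta)^2\le\sum_{v,k}p_v(\int\Phi_{vk}\beta)^2$. By (9), the two losses sum to at least

$$c\Big\{\Big(\int f\beta-\mu\Big)^2+\sum_{v,k}p_v\Big(\int\Phi_{vk}\beta\Big)^2\Big\}\ge c\mu^2/2\ge c'\psi.$$

Under one of the hypotheses, the loss is at least $c'\psi/2$ with probability at least $1/2$. ∎

### Proofs of Corollary 1 and Propositions 1 and 2

*Corollary 1.* Apart from the intercept, $T$ and $G$ are simultaneously diagonal, with eigenvalues of orders $k^{-2a-2q}$ and $k^{-2q}$. Splitting the trace at $k=\lambda^{-1/(2a+2q)}$ gives, for $\lambda\le1$,

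$$\mathcal N(\lambda)=O\{\lambda^{-1/(2a+2q)}+\tau\lambda^{-(2a+1)/(2a+2q)}\}.$$

Solve for $\lambda_n$ and apply Theorem 2(a). ∎

*Proposition 1.* Follow the proof of Lemma 4 with a single replicate, $A_1=\iota(\Pi z-x)$ and $N_1=0$. Then $g=-\xi a_1$, which has mean zero. The bound (11) below and the case $p=2$ of Lemma 1(b), which uses only covariances, give

$$E'A^2\le C(\tau+m^{-2s}\|x\|_{(s)}^2).$$

Since $m^{-2s}\le1/m\le\tau$, the first assertion of Lemma 4 holds with $\tau$ in place of $\delta_h$. Finally, $\lambda_n\le C(n^{-\gamma}+\tau)$, and we conclude as for $\hat\theta$. ∎

*Proposition 2.* Let $x=\zeta+\sigma2^{k/4}k^{-1/2}\varphi_k$, where $\zeta$ is standard normal, $k\ge1$ has probability $2^{-k}$, and $\zeta,\sigma,k$ are independent. The stated moments are finite. Let $\beta_0=\sum_k\pm k^{-q-1}\varphi_k$, with independent uniform signs.

When $n=2^k$, frequency $k$ is absent from the sample with probability at least $1/4$. On that event the data are independent of the $k$th sign. With probability at least $1/8$ this sign is therefore estimated wrongly, and then $V\ge n^{-1/2}k^{-2q-3}$. By the reverse Fatou lemma, some fixed sign sequence satisfies

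$$\limsup_{k\to\infty}P(V\ge n^{-1/2}k^{-2q-3})\ge1/8,\qquad n=2^k.\qquad\blacksquare$$

### Proofs of Lemmas 1–4

**Proof of Lemma 1.** By scaling and equivalence of norms on polynomials, $\mathcal R_l$ has norm at most $C$ on $L_1(I_k)$ and on $L_2(I_k)$. The Lagrange polynomials in Step 1 are uniformly bounded on their pieces. Comparing $x$ with its Taylor polynomial on each piece gives

$$\|\Pi x-x\|_{L_2(I_k)}\le Cm^{-s}\|x^{(s)}\|_{L_2(I_k)}. \tag{11}$$

Moreover, $e_l=\sum_jw_{lj}\epsilon_j$, with weights that depend on the randomization and satisfy

$$\max_j|w_{lj}|\le C\|\beta\|_\infty/m,\qquad \sum_jw_{lj}^2\le C\|\beta\|_2^2/m. \tag{12}$$

(a) Write $A_l=\iota(\Pi x-x)+\sum_kv_k$, where $v_k=\iota\{1_{I_k}(\mathcal R_l\Pi x-\Pi x)\}$. Polynomial reproduction, Taylor's formula on $I_k$, (11) and the inequality $\|\cdot\|_{L_1(I_k)}\le h^{1/2}\|\cdot\|_{L_2(I_k)}$ give

$$\|v_k\|\le Ch^{s+1/2}\|x^{(s)}\|_{L_2(I_k)}.$$

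Given $x$, the $v_k$ are centered. Those with even $k$ are independent, and so are those with odd $k$. Expanding the second and fourth moments of these two sums gives

$$E\Big(\Big\|\sum_kv_k\Big\|^p\Bigm|x\Big)\le C\big(h^{2s+1}\|x^{(s)}\|_2^2\big)^{p/2}.$$

Together with (11), this proves (a).

(b) For $j_1\le\dots\le j_p$, we have $|E'\epsilon_{j_1}\cdots\epsilon_{j_p}|\le B\rho_{j_2-j_1}$. This follows from centering and Condition 3 if $j_1<j_2$, and from Hölder's inequality otherwise. Since $\sum_{d<m}\rho_d=m\tau$, (12) yields

$$E'e_l^p\le C\Big(\sum_j|w_{lj}|\Big)^{p-2}\sum_{j,j'}|w_{lj}w_{lj'}|\rho_{|j-j'|}\le C\tau\|\beta\|_2^p.$$

Expand $\|N_l\|^2$ in an orthonormal basis and apply Minkowski's inequality. This gives $(E'\|N_l\|^p)^{2/p}\le C\tau^{2/p}\operatorname{tr}G$.

(c) Fix the randomization. The *windows* of replicate $l$ are its anchors in the halves opposite to the $H_k$, together with the halves $H_k$ for which $\chi_{kl}=1$. By (3), $e_l$ involves only errors in its own windows.

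Anchors are mutually nonadjacent and never lie at the end of a half. A half $H_k$ is a window for at most one replicate, and $H_k$ and $H_{k+1}$ are never both windows. Hence any two windows are separated by at least one cell. Design points in different windows therefore have lag at least $mh/(2K)-1\ge mh/(4K)$.

Let $E^*$ refer to the law under which the error vectors of the windows are independent, each with its conditional marginal law. Take a monomial $\epsilon_{j_1}\cdots\epsilon_{j_k}$ with $k\le L+1$. Group it by windows, from left to right, as $Y_1\cdots Y_d$. Then

$$(E'-E^*)Y_1\cdots Y_d=\sum_{v<d}\Big(\prod_{v'<v}E'Y_{v'}\Big)\operatorname{cov}'(Y_v,\ Y_{v+1}\cdots Y_d).$$

By Condition 3, the absolute value is at most

$$C\sum_{v<v'}\rho_{|j_v-j_{v'}|}\,1\{|j_v-j_{v'}|\ge mh/(4K)\}.$$

Sum over the indices, using $|w_{lj}|\le C/m$. For any $l_1,\dots,l_k$, distinct or not,

$$|(E'-E^*)e_{l_1}\cdots e_{l_k}|\le\frac Cm\sum_{mh/(4K)\le j<m}\rho_j\le C\Lambda(h).$$

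Under $E^*$, the variables $e_1,\dots,e_L$ are independent and centered. This proves the first claim.

Under $E^*$, each $e_l$ is also a sum of at most $2/h$ independent centered variables, each with $L_{L+1}$ norm at most $Ch$. The Marcinkiewicz–Zygmund and Minkowski inequalities give $E^*e_l^{L+1}\le Ch^{(L+1)/2}=Ch^{2s+1}$. This proves the second claim. ∎

**Proof of Lemma 2.** Let $\hat T_0=P_n\{X\otimes X\,1(\|x\|_2\le B)\}$ and $T_0=E\hat T_0$. On $\{\|x\|_2\le B\}$, both $\eta$ and $\eta_0$ lie in a fixed compact interval, on which $b''\ge c$. All terms of $D_n$ are nonnegative, so $D_n(\theta)\ge c\langle\Delta,\hat T_0\Delta\rangle$.

Put

$$W_1=\|(T+\lambda)^{-1/2}(\hat T_0-T_0)\|_{\rm HS},\qquad W_2=\|P_n\xi X\|_*.$$

By independence, $E(W_1^2+W_2^2)\le C\mathcal N(\lambda)/n\le C\lambda_n$. Thus $W_1^2+W_2^2\le\lambda$ except with probability $C\lambda_n/\lambda$. On this event, (5) and $\|\Delta\|\le2R$ give

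$$\|\Delta\|_\lambda^2\le B\langle\Delta,T_0\Delta\rangle+4R^2\lambda\le CD_n(\theta)+2BR\|\Delta\|_\lambda W_1+4R^2\lambda.$$

It follows that $\|\Delta\|_\lambda^2\le C\{D_n(\theta)+\lambda\}$. Also $|P_n\xi\langle X,\Delta\rangle|\le\sqrt\lambda\,\|\Delta\|_\lambda$, and Young's inequality completes the proof. ∎

**Proof of Lemma 3.** Let $\zeta_i,\zeta_{ij}$ be independent standard normal variables. Gaussian symmetrization and $g_i(\theta_0)=0$ give

$$EZ(t)\le Cn^{-1}E\sup_\theta\sum_i\zeta_ig_i(\theta).$$

Conditionally on the $g_i$ and $v_{ij}$, the increments of this process have variances at most those of $\sqrt k\sum_{i,j}\zeta_{ij}\langle v_{ij},\Delta\rangle$. The Sudakov–Fernique inequality yields

$$EZ(t)\le C_k\,tn^{-1}\Big(\sum_{i,j}E\|v_{ij}\|_*^2\Big)^{1/2}.$$

Replacing the $i$th term by an independent copy changes $Z(t)$ by at most $tn^{-1}\sum_j(\|v_{ij}\|_*+\|v'_{ij}\|_*)$. The Efron–Stein inequality then bounds $\operatorname{var}Z(t)$ by the stated quantity. ∎

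**Proof of Lemma 4.** For $u\in\mathbb R^L$, let $\bar u_S$ be the average over $S$ and $\bar u$ the average over all coordinates. We use the classical polarization identity: for $u^1,\dots,u^k\in\mathbb R^L$ and $0\le k\le L$,

$$\sum_Sc_S\,\bar u^1_S\cdots\bar u^k_S=\frac1{L!}\sum_\pi u^1_{\pi(1)}\cdots u^k_{\pi(k)}, \tag{13}$$

where $\pi$ ranges over permutations of $\{1,\dots,L\}$. To verify it, write $|S|^L\bar u_S^1\cdots\bar u_S^k$ as the sum of $u^1_{l_1}\cdots u^k_{l_k}$ over $(l_1,\dots,l_L)\in S^L$. Inclusion–exclusion removes every tuple that omits an index.

*Decomposition.* Define $g=g^{(1)}+g^{(2)}-\xi\bar a$, where

$$g^{(1)}=\sum_Sc_S\{\ell(y,\eta+\bar e_S)-\ell(y,\eta)\},$$

$$g^{(2)}=1(A\le1)\sum_Sc_S\{b'(\eta+\bar e_S)-b'(\eta)\}\bar a_S.$$

Put $Q=(1+N)A^2$. Expanding to first order in $\bar a_S$ and using (13) with $k=0,1$, we obtain, uniformly on $\Theta$,

$$\sum_Sc_S\ell(y,\eta+\bar a_S+\bar e_S)=\ell(y,\eta)+\{b'(\eta)-b'(\eta_0)\}\bar a+g(\theta)+O(Q).$$

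On $\{A>1\}$, the sum omitted from $g^{(2)}$ is at most $CNA\le CQ$ in absolute value, and has been absorbed in the remainder.

Since $b''$ is positive and bounded, $P_n\{b'(\eta)-b'(\eta_0)\}^2\le CD_n(\theta)$. Young's inequality therefore gives

$$F_h(\theta)-F_h(\theta_0)\ge\tfrac12D_n(\theta)-P_n\xi\langle X,\Delta\rangle+P_n\{g(\theta)-g(\theta_0)\}-CP_nQ. \tag{14}$$

*Mean of $g$.* Expand $g^{(1)}$ to degree $L$ in $\bar e_S$. The linear term has conditional mean zero. By (13), each higher term is a bounded multiple of an average of products of distinct $e_l$. The remainder is at most $C\sum_le_l^{L+1}$. Lemma 1(c) gives $|E'g^{(1)}|\le C\delta_h$.

In $g^{(2)}$, expand $b'$ to degree $L-1$. By (13), for $1\le k\le L-1$, the sum $\sum_Sc_S\bar e_S^k\bar a_S$ is the average of $e_{\pi(1)}\cdots e_{\pi(k)}a_{\pi(k+1)}$. The remainder is at most $CA\sum_l|e_l|^L$. Hence

$$|E'g^{(2)}|\le CA\big(\delta_h+\delta_h^{L/(L+1)}\big)\le C(A^2+\delta_h).$$

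Finally, $E\xi\bar a=0$, because $\bar a$ depends only on $x$ and the randomization. By Lemma 1(a),

$$\sup_\Theta|Eg(\theta)|\le C\delta_h\le C\lambda. \tag{15}$$

*Fluctuation of $g$.* Regard $g$ as a function of $(\eta,e,a)$. For $\theta\in\Theta$, its partial derivatives satisfy

$$|\partial_\eta g|\le CN,\qquad |\partial_{e_l}g|\le C(1+|\xi|+\|X\|+N),\qquad |\partial_{a_l}g|\le C(|\xi|+N).$$

Since $\Theta$ is convex, Lemma 3 applies to $g-g(\theta_0)$, with the vectors $X,N_l,A_l$ multiplied by these bounds. Lemma 1 gives

$$EN^2\|X\|_*^2\le C\operatorname{tr}T(T+\lambda)^{-1},\qquad E(|\xi|+N)^2\|A_l\|_*^2\le C\delta_h/\lambda\le C.$$

For every $\theta\in\mathcal H$, Lemma 1(b) and the Cauchy–Schwarz inequality give

$$E(1+|\xi|+\|X\|+N)^2\langle N_l,\theta\rangle^2\le C\tau\langle\theta,G\theta\rangle.$$

Summing over the image of an orthonormal basis under $(T+\lambda)^{-1/2}$, we get

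$$E(1+|\xi|+\|X\|+N)^2\|N_l\|_*^2\le C\tau\operatorname{tr}G(T+\lambda)^{-1}.$$

Consequently $EZ(t)^2\le Ct^2\{1+\mathcal N(\lambda)\}/n\le Ct^2\lambda_n$.

Put $t_v=2^v\sqrt\lambda$. By Markov's inequality and a geometric sum, $Z(t_v)\le c_1t_v^2/4$ for all $v\ge0$, except with probability $C\lambda_n/\lambda$. On this event, (15) gives

$$|P_n\{g(\theta)-g(\theta_0)\}|\le c_1\|\Delta\|_\lambda^2+C\lambda\quad\text{for all }\theta\in\Theta. \tag{16}$$

*Remainder.* Lemma 1 gives $EQ\le C\delta_h$. Thus $P_nQ\le C\lambda$ except with probability $C\delta_h/\lambda$. If $E\|x\|_{(s)}^4\le B$, then $EQ^2\le C\delta_h^2$, and Chebyshev's inequality bounds this probability by $C/n$ instead.

Insert this bound, (16) and Lemma 2 into (14). Since $V(\Delta)\le C\|\Delta\|_\lambda^2$, (7) follows. ∎

## References

- Bakhvalov NS. On approximate computation of multiple integrals (in Russian). Vestnik Moskov. Univ. 1959; 4:3–18.
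- Cai TT, Li Y. The cost of discretization in functional linear regression: minimax rates and adaptation. Preprint, 2026.
- Cai X, Xie F, Ogden T. Scalar-on-function regression with measurement error in the functional regressors. arXiv:2610.00867, 2026.
- Caponnetto A, De Vito E. Optimal rates for the regularized least-squares algorithm. Found. Comput. Math. 2007; 7:331–368.
- Chakraborty A, Panaretos VM. Regression with genuinely functional errors-in-covariates. arXiv:1712.04290, 2017.
- Crambes C, Kneip A, Sarda P. Smoothing splines estimators for functional linear regression. Ann. Statist. 2009; 37:35–72.
- Descary MH, Panaretos VM. Functional data analysis by matrix completion. Ann. Statist. 2019; 47:1–38.
- Dhaene G, Jochmans K. Split-panel jackknife estimation of fixed-effect models. Rev. Econ. Stud. 2015; 82:991–1030.
- Dou WW, Pollard D, Zhou HH. Estimation in functional regression for general exponential families. Ann. Statist. 2012; 40:2421–2451.
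- Doukhan P, Louhichi S. A new weak dependence condition and applications to moment inequalities. Stochastic Process. Appl. 1999; 84:313–342.
- Du P, Wang X. Penalized likelihood functional regression. Statist. Sinica. 2014; 24:1017–1041.
- Goldenshluger A, Nemirovski A. On spatially adaptive estimation of nonparametric regression. Math. Methods Statist. 1997; 6:135–170.
- Haber S. Stochastic quadrature formulas. Math. Comp. 1969; 23:751–764.
- Jadhav S, Ma S. Functional measurement error in functional regression. arXiv:1809.06464, 2018.
- Lepski OV. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 1990; 35:454–466.
- Long Q. A note on generalized functional linear model and its application. J. Statist. Plann. Inference. 2012; 142:2599–2606.
- Schucany WR, Gray HL, Owen DB. On bias reduction in estimation. J. Amer. Statist. Assoc. 1971; 66:524–533.
- Shang Z, Cheng G. Nonparametric inference in generalized functional linear models. Ann. Statist. 2015; 43:1742–1773.
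- Sphabmixay S. Optimal estimation for functional linear regression with noisy discretized data. arXiv:2609.08671, 2026.
- Yan S, Yao F. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468, 2026.
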